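# A Short Proof of the Local Basis Theorem of the Dynamic Simplex Method

Claude

*Autonomous unpublished manuscript*

## PREFACE

The dynamic simplex method of Propoi and Krivonozhko works with one small basis for each time step in place of one large basis for the whole planning period. This paper gives a shorter justification of that replacement. All statements concern exact arithmetic; numerical stability is not examined.

## ABSTRACT

A dynamic linear program with $T$ steps, $n$ state variables and $m$ equality constraints per step is considered. The local basis theorem says that its bases are exactly the unions of $T$ local bases of order $m$, and that a forward and a backward pass through the local bases give the basic solution.

Both directions of the theorem are proved here by letting the right-hand side vary. No determinants, factorization of the global basis, or assumptions of rank or nondegeneracy are used.

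The same notation gives short proofs of the accompanying results. In particular, a change of basis becomes one forward pass of rank-one corrections, requiring $O(T(m+n)^2)$ arithmetic operations.

## INTRODUCTION

The dynamic simplex method is described in [1]. Its main theorem is Theorem 3.1 of that paper, together with the equivalence stated there as Lemma 3.1. The proof in [1] treats the construction of local bases as block Gaussian elimination on the global basis and follows the determinant through it. A second derivation, by repeated block factorization, appears in Section 7 of [1]. The later report [2] presents the method again, with a separate part on factorization.

Factorized bases for dynamic problems had been used in [3]. Wollmer [4] represents a staircase basis by $T$ small inverses, updated by pivots or by adding dyads. Fourer [5,6] studies elimination for staircase matrices. The detailed comparison below is with [1]; the other works are described from their abstracts or from memory. I know of no earlier proof of the theorem simpler than that of [1].

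The proof given here rests on the fact that local bases do not depend on the right-hand side. A procedure that solves the constraints for one right-hand side therefore solves them for all, and a square matrix that is onto is nonsingular. The converse follows by varying the right-hand side at a single step.

Sections 1 and 2 contain the definitions, and Section 3 proves the main theorem. Sections 4, 5 and 7 prove the results on multipliers, change of basis and size (Theorems 5.1, 6.1 and 10.1 of [1]), so that no difficulty is merely moved to another part of the method. The local bases, the formulas for the primal and dual solutions, and these results are due to Propoi and Krivonozhko. None of their results is assumed.

## 1. STATEMENT OF THE PROBLEM

**Problem 1.1** Maximize $a\,x(T)$ over controls $u=\{u(0),\dots,u(T-1)\}\ge 0$ subject to

$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad x(0)=x^0, \tag{1.1}$$

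$$G(t)x(t)+D(t)u(t)=f(t)\qquad (t=0,\dots,T-1). \tag{1.2}$$

Here $x(t)\in E^n$, $u(t)\in E^r$, $f(t)\in E^m$, and $a$ is a row vector.

We regard $u$ as one column in $E^{rT}$. An *index* $i$ names one of its components, $s(i)$ is the step to which that component belongs, and $e_i$ is the corresponding unit vector. A vector is *supported on* a set of indices if it vanishes outside that set.

When the states are expressed through $u$ by (1.1), the constraints (1.2) become

$$Wu=h, \tag{1.3}$$

and the objective becomes $cu+\text{const}$. We need only two facts about this system: the $mT\times rT$ matrix $W$ does not depend on $x^0$ or $f$, and $h=f$ when $x^0=0$.

**Definition 1.1** A *basis* is a set $S$ of $mT$ indices whose columns in $W$ form a nonsingular matrix $W_S$. A nonnegative solution of (1.3) supported on $S$ is a *basic feasible control* with basis $S$.

## 2. LOCAL BASES

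Pad $B(t)$ and $D(t)$ with zero columns to obtain matrices with $\bar B(t)u=B(t)u(t)$ and $\bar D(t)u=D(t)u(t)$. Start from the $n\times rT$ matrix $X(0)=0$. Given $X(t)$, put

$$\hat D(t)=G(t)X(t)+\bar D(t),\qquad \hat B(t)=A(t)X(t)+\bar B(t). \tag{2.1}$$

**Definition 2.1** A *local basis* at step $t$ is a set $L_t$ of $m$ indices whose columns in $\hat D(t)$ form a nonsingular matrix $\hat D_0(t)$. Its *padded inverse* $H(t)$ is the $rT\times m$ matrix with $\hat D_0^{-1}(t)$ in the rows $L_t$ and zeros elsewhere.

Once $L_t$ is chosen, put

$$P(t)=I-H(t)\hat D(t),\qquad X(t+1)=\hat B(t)P(t), \tag{2.2}$$

and pass to the next step. A complete sequence $L_0,\dots,L_{T-1}$ is a *system of local bases*. By definition,

$$\hat D(t)H(t)=I,\qquad P(t)e_i=0\quad (i\in L_t). \tag{2.3}$$

Columns that have not yet appeared, or have already been used, are zero:

$$\hat D(t)e_i=0,\quad \hat B(t)e_i=0\qquad\text{if } s(i)>t \ \text{ or }\ i\in L_0\cup\dots\cup L_{t-1}. \tag{2.4}$$

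Indeed, if column $i$ of $X(t)$ is zero and $s(i)\ne t$, then it is zero in $\hat D(t)$, $\hat B(t)$ and $X(t+1)$. Starting from $X(0)=0$ gives the first case, and hence $s(i)\le\tau$ for $i\in L_\tau$. Starting from $X(\tau+1)e_i=0$ then gives the second. In particular, the sets $L_t$ are disjoint.

**Procedure 1** Starting from $x^*(0)=x^0$, compute for $t=0,\dots,T-1$

$$\hat f(t)=f(t)-G(t)x^*(t),\qquad x^*(t+1)=A(t)x^*(t)+\hat B(t)H(t)\hat f(t). \tag{2.5}$$

Then, starting from $u=0$, perform for $t=T-1,\dots,0$ the correction

$$u\leftarrow u+H(t)\big[\hat f(t)-\hat D(t)u\big]. \tag{2.6}$$

These are the local bases and Procedure 1 of [1]. The only difference is that [1] deletes the columns known to be zero and renumbers the rest at each step. Our $X(t+1)$ is its $B^1(t)$ with those columns retained.

## 3. EQUIVALENT PROBLEM

**Theorem 3.1** *A set $S$ of indices is a basis if and only if it is the union of a system of local bases. More precisely:*

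*(a) The union $S$ of any system of local bases is a basis, and Procedure 1 gives the solution of (1.3) supported on $S$. If its components in $S$ are nonnegative, this solution is a basic feasible control with basis $S$.*

*(b) If $S$ is a basis and local bases $L_0,\dots,L_{t-1}\subset S$ have been chosen in any way, where $0\le t<T$, then there is a local basis $L_t\subset S$.*

*Proof* We first substitute the state equation into the constraints.

**Lemma 3.1** *Let $L_0,\dots,L_{t-1}$ be chosen, $0\le t<T$. A vector $u$ and its trajectory (1.1) satisfy (1.2) at steps $0,\dots,t$ if and only if*

$$\hat D(\tau)u=\hat f(\tau)\qquad(\tau=0,\dots,t). \tag{3.1}$$

*Proof* The identity $x(\tau)=x^*(\tau)+X(\tau)u$ holds for $\tau=0$. Whenever it holds, (1.2) and (3.1) are the same equation at step $\tau$. If that equation is satisfied and $\tau<t$, then $u=H(\tau)\hat f(\tau)+P(\tau)u$, so

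$$x(\tau+1)=A(\tau)x^*(\tau)+\hat B(\tau)u=x^*(\tau+1)+X(\tau+1)u .$$

Induction on $\tau$ gives both implications of the lemma.

*Sufficiency (a).* The correction (2.6) at step $t$ makes $\hat D(t)u=\hat f(t)$ true. It changes only components in $L_t$, which by (2.4) do not occur in the equations (3.1) of steps after $t$. By the lemma, Procedure 1 therefore ends with a solution of $Wu=h$ supported on $S$.

The same local bases serve for $x^0=0$ and every $f$, that is, for every $h$. Thus the $mT$ columns of $W_S$ span $E^{mT}$, and $S$ is a basis.

*Necessity (b).* Take any $g\in E^m$. Let $x^0=0$, $f(t)=g$, and $f(\tau)=0$ for $\tau\ne t$. Then (2.5) gives $\hat f(t)=g$. Since $S$ is a basis, the constraints have a solution $u$ supported on $S$, and the lemma gives $\hat D(t)u=g$.

Thus the columns of $\hat D(t)$ indexed by $S$ span $E^m$, and $m$ of them form a local basis. Repeating this choice yields $T$ disjoint subsets of $S$ with $m$ elements each, whose union must be $S$. ∎

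## 4. VARIATIONS OF THE CONTROL AND OF THE OBJECTIVE FUNCTION

Fix a system of local bases with union $S$, and an index $j\notin S$. Perform the corrections (2.6) with $\hat f=0$, starting from $e_j$. The result is

$$v=P(0)P(1)\cdots P(T-1)e_j. \tag{4.1}$$

As in the proof of (a), $Wv=0$. Also $v_j=1$, and $v$ is supported on $S\cup\{j\}$. So $v$ is the direction of the simplex step that introduces $j$. Replacing $\ell\in S$ by $j$ gives a basis exactly when $v_\ell\ne0$.

Next define row vectors by

$$p(T)=a,\qquad \lambda(t)=p(t+1)\hat B(t)H(t),\qquad p(t)=p(t+1)A(t)-\lambda(t)G(t), \tag{4.2}$$

$$\Delta=\sum_{t=0}^{T-1}\big[\lambda(t)\bar D(t)-p(t+1)\bar B(t)\big]. \tag{4.3}$$

Only the term $t=s(i)$ contributes to $\Delta_i$.

**Theorem 4.1** *The row $\lambda=(\lambda(0),\dots,\lambda(T-1))$ consists of the simplex multipliers of $S$, and $\Delta$ of the reduced costs. That is, $\Delta=\lambda W-c$ and $\Delta_i=0$ for $i\in S$.*

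*Proof* By (2.1), (2.2) and (4.2),

$$p(t+1)X(t+1)=p(t+1)\hat B(t)-\lambda(t)\hat D(t)=p(t)X(t)+p(t+1)\bar B(t)-\lambda(t)\bar D(t).$$

Summing over $t$ gives $\Delta=-aX(T)$, which vanishes on $S$ by (2.2)–(2.4).

For any $u$ and its trajectory from $x(0)=0$,

$$p(t+1)x(t+1)-p(t)x(t)=\lambda(t)G(t)x(t)+p(t+1)B(t)u(t).$$

Summing again gives $cu=\lambda Wu-\Delta u$. ∎

## 5. TRANSFORMATION OF THE BASIS

Let $j$ replace $\ell\in S$, where $v_\ell\ne0$, and call the new basis $S'$. Each column in (2.1)–(2.2) depends only on the same column of the data and on the columns of the local bases. We may therefore discard all indices outside $S\cup\{j\}$.

Order the remaining indices with $L_0$ first, then $L_1,\dots,L_{T-1}$, and $j$ last. Define rows

$$\alpha(0)=e_\ell^{\top},\qquad \alpha(t+1)=\alpha(t)P(t). \tag{5.1}$$

None of them is zero, because $\alpha(T)e_j=v_\ell$. Let $k_t$ be the first index at which $\alpha(t)$ is nonzero, and put

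$$Q(t)=I-\frac{e_{k_t}\alpha(t)}{\alpha(t)e_{k_t}},\qquad z(t)=\frac{P(t)e_{k_{t+1}}}{\alpha(t+1)e_{k_{t+1}}},\qquad Z(t)=H(t)-z(t)\alpha(t)H(t). \tag{5.2}$$

**Theorem 5.1** *If $v_\ell\neq0$, the sets*

$$L'_t=(L_t\cup\{k_{t+1}\})\setminus\{k_t\}$$

*form a system of local bases with union $S'$. The padded inverse $H'(t)$ is $Z(t)$ with row $k_t$ set to zero. On the columns $S'$,*

$$\hat D'(t)=\hat D(t)Q(t),\qquad \hat B'(t)=\hat B(t)Q(t). \tag{5.3}$$

*Proof* We construct the new system from the data $\bar D(t)Q(0)$, $\bar B(t)Q(0)$, in which column $\ell$ is zero. Then $\ell$ can enter no local basis, so a complete system has union $S'$, and erasing column $\ell$ has no effect on the other columns.

By (2.3) and (2.4), $\alpha(t)$ vanishes on $L_0\cup\dots\cup L_{t-1}$ and agrees with $\alpha(0)$ at indices of step $t$ or later. This has two consequences.

First, $k_{t+1}\notin L_t$. If also $k_t\notin L_t$, then $\alpha(t)$ vanishes on $L_t$ by the choice of the order. In that case $\alpha(t)H(t)=0$, so $\alpha(t+1)=\alpha(t)$ and $k_{t+1}=k_t$. Thus always

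$$k_t\in L_t\cup\{k_{t+1}\},\qquad |L'_t|=m. \tag{5.4}$$

Second,

$$\bar D(t)Q(0)=\bar D(t)Q(t),\qquad \bar B(t)Q(0)=\bar B(t)Q(t). \tag{5.5}$$

Indeed, if $s(\ell)\ge t$, then $\ell$ lies in none of $L_0,\dots,L_{t-1}$, so $\alpha(t)=\alpha(0)$. Otherwise both $\ell$ and $k_t$ belong to steps before $t$, and their columns in $\bar D(t)$ and $\bar B(t)$ are zero.

We now prove by induction that $X'(t)=X(t)Q(t)$. This is clear for $t=0$. If it holds at step $t$, then (5.5) gives (5.3). Omit the argument $t$, and mark quantities of step $t+1$ by $+$.

From $\hat Dz=0$ and $\alpha z=1$ we get $\hat DZ=I$ and $\alpha Z=0$. Since $Qe_k=0$, it follows that $QH'=QZ=Z$, and hence

$$\hat D'H'=\hat DZ=I .$$

The matrix $H'$ is zero outside the $m$ rows $L'_t$. Therefore $L'_t$ is a local basis and $H'$ is its padded inverse.

Next, $PQ^+=P-z\alpha^+$ has zero columns on $L_t\cup\{k^+\}$. By (5.4) these include column $k$, so $PQ^+Q=PQ^+$. Moreover $\alpha Q=0$ and

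$$I-Z\hat D=P+z(\alpha-\alpha^+)=PQ^++z\alpha .$$

Consequently

$$X'(t+1)=\hat BQ\,(I-H'\hat DQ)=\hat B\,(I-Z\hat D)\,Q=\hat BPQ^+=X(t+1)Q(t+1). \qquad ∎$$

**Consequence 5.1** *Let $\ell\in L_\tau$. Suppose that row $\ell$ of $H(\tau)\hat D(\tau)$ vanishes on $S\setminus L_\tau$ and is nonzero at $j$. Then $j$ can replace $\ell$ in $L_\tau$ with no change in $L_t$ or $\hat D_0(t)$ for $t\ne\tau$.*

*Proof* Here $\alpha(t)=e_\ell^\top$ for $t\le\tau$, and $\alpha(t)$ is a fixed nonzero multiple of $e_j^\top$ for $t>\tau$. Hence $v_\ell\ne0$ and Theorem 5.1 applies. For $t\ne\tau$ we have $k_{t+1}=k_t$, and $Q(t)e_i=e_i$ for all $i\in L_t$. ∎

## 6. CONNECTION WITH THE EARLIER PROOFS

Lemma 3.1 above is the substitution by which [1] derives Procedure 1. After that derivation, the proof in [1] takes three further steps:

1. It identifies the procedure with block elimination on $W_S$.
2. It obtains a product formula for the determinant.
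3. For necessity, it examines the matrix left after a partial elimination.

Section 3 needs none of these. The correctness of Procedure 1 already implies nonsingularity, and necessity is the same spanning argument applied at one step. The assumptions of [1] that each $D(t)$ has rank $m$ and that basic feasible controls are nondegenerate are not used.

The determinant formula can still be recovered. Take $x^0=0$ and $f=Wu$ in Lemma 3.1. Since $x^*(t)$ is linear in $f(0),\dots,f(t-1)$, the matrices $\hat D(t)$, stacked in order, equal $\Lambda W$ for a unit lower triangular $\Lambda$. By (2.4) their columns $L_0,\dots,L_{T-1}$ form a block triangular matrix. Hence $|\det W_S|=\prod_t|\det\hat D_0(t)|$.

The change of basis in [1, Section 6] is a chain of column interchanges. Neighbouring and distant steps are treated separately, as are the two possible orders of the entering and leaving steps, and some formulas are quoted from [3]. Theorem 5.1 keeps the rule of [1] of taking the earliest nonzero pivot, but covers all these cases by one formula. The correction $Z(t)$ is of Sherman–Morrison type [7]. The idea of carrying a low-rank change through a recursion in time is also used for Riccati factorizations [8].

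## 7. GENERAL PROCEDURE AND ITS EVALUATION

Let a basic feasible control $u$ with basis $S$ be given. Theorem 3.1(b) supplies local bases for it. An iteration has four stages.

1. Compute $\Delta$ from (4.2)–(4.3). If $\Delta\ge0$, then $u$ is optimal. Otherwise choose $j$ with $\Delta_j<0$.
2. Compute column $j$ of the matrices (2.1)–(2.2), and then $v$ from (4.1). If $v\ge0$, the objective is unbounded.
3. Choose $\ell$ attaining $\theta=\min\{-u_i/v_i: v_i<0\}$, and replace $u$ by $u+\theta v$.
4. Transform the local bases by Theorem 5.1.

This is the ordinary simplex iteration for (1.3). Bland's theorem [9] states that the simplex method, started at a feasible basis, terminates if the entering and leaving indices are always the least eligible ones in a fixed numbering. With that rule the procedure is finite even for degenerate problems.

Let $R_t$ be the set of indices $i\in S$ with $s(i)\le t$ that are not in $L_0\cup\dots\cup L_t$. These are the basic columns carried beyond step $t$.

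**Theorem 7.1** *For every system of local bases, $|R_t|\le n$. Suppose that $\hat D_0^{-1}(t)$ and the columns $L_t\cup R_t$ of $\hat D(t)$ and $\hat B(t)$ are stored for all $t$. This takes $O(T(m+n)^2)$ numbers. An iteration, including the update of these matrices, takes $O(T(m+n)^2)$ arithmetic operations, plus $O(Tr(m+n))$ for evaluating (4.3).*

*Proof* Put $N=(T-1-t)m$. The $N$ rows of $W_S$ belonging to steps after $t$ are independent. As linear functions of a control supported on $S$, they depend only on the $n$ components of $x(t+1)$ and on the $N-|R_t|$ basic components of steps after $t$. Hence $N\le n+N-|R_t|$, which is the first assertion. (Counting bounds of this kind are familiar for staircase matrices; see [6].) The storage bound follows.

By (2.4), the stored columns include all nonzero basic columns of $\hat D(t)$ and $\hat B(t)$. The rows $\alpha(t)$ and $\alpha(t+1)$ are supported on $L_t\cup R_t\cup\{j,\ell\}$. Apart from (4.3) and the $O(mT)$ operations of stage 3, the work at each step is thus a bounded number of matrix–vector products and rank-one corrections, all of dimensions at most $m+n+2$. Each of the $rT$ components of (4.3) costs $O(m+n)$. ∎

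## CONCLUSION

The equivalence of global and local bases follows from one substitution and the freedom to vary the right-hand side. Keeping a fixed set of columns also reduces the multiplier theorem to two telescoping sums and the change of basis to one recursion. The operation count has the same order as that of [1]; the gain is in the proofs.
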